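# Small Leverage, Symmetric Outliers, and the Second-Order Minimax Risk of Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a linear system with normal process noise is estimated from scalar observations. The observation errors are independent, and normal except for a known fraction ε of arbitrary symmetric contamination. For every fixed 0 < ε < 1, the minimax mean square error over all filters is determined to second order as the leverage δ of a single observation tends to zero. The first term solves a Riccati equation containing Huber's least Fisher information, and the second is an explicit sum of smoothing covariances. To this order, Huber's distribution is least favorable and a smoothed Huber estimator is minimax. The result holds for arbitrary time-varying systems, with constants free of the state dimension, provided the logarithms of the horizon and of the signal energy are $o(\delta^{-1/5})$. When the one-step prediction leverages are small, a Kalman Filter with clipped innovations attains the first term. In that case the restriction on the horizon is also removed, for bounded, uniformly observable systems whose dynamics grow at most polynomially and whose controllability Gramians are bounded below by a power of δ.

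## 1. Introduction

Huber's theory of location [13] provides a least favorable distribution, a minimax estimator, and the value of the minimax asymptotic variance. Mitter and Schick [18] sought the same for the Kalman Filter. They treated deterministic dynamics by stochastic approximation. With process noise present, they expanded the conditional mean in the fraction of contamination, for a known contaminating law (see also [20]), and left the least favorable distribution as an open problem.

Here the fraction of contamination is held fixed. The small parameter is instead the one on which Huber's own asymptotics rest [13], [14], namely the weight of a single observation.

Below, $|y|$ is the Euclidean norm, $|y|_M^2=y^TMy$, and symmetric matrices are compared in the positive semidefinite order. The truncation of a real number $y$ to $[-r,r]$ is written $[y]_r$. Unless otherwise stated, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on ε.

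Consider the model

$$z_n=h_n^T\theta_n+v_n,\qquad \theta_{n+1}=F_n\theta_n+w_n,\qquad n=1,2,\dots, \tag{1.1}$$

where $\theta_n\in\mathbf R^q$, $\theta_1\sim N(0,M_1)$, $w_n\sim N(0,Q_n)$, and $\theta_1$ and all the noises are independent. The law of $v_n$ is unknown, may change with $n$, and belongs to

$$\mathbf P_\varepsilon=\{(1-\varepsilon)N(0,1)+\varepsilon H:\ H\text{ symmetric about }0\},\qquad 0<\varepsilon<1. \tag{1.2}$$

Such noise will be called *admissible*. No moments of $H$ are assumed. Vector observations with independent error components are covered by presenting the components one at a time.

Huber's distribution $P_0\in\mathbf P_\varepsilon$ has a density $f_0$ with $-f_0'/f_0=\psi_0$, where $\psi_0(v)=[v]_k$ and $k=k(\varepsilon)$. Its contaminating part is carried by $\{|v|\ge k\}$. With $\xi$ standard normal, its Fisher information is

$$J=(1-\varepsilon)P(|\xi|<k)=(1-\varepsilon)E\psi_0(\xi)^2+\varepsilon k^2\in(0,1). \tag{1.3}$$

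The *reference model* is (1.1) with $v_n\sim N(0,1/J)$. Its Kalman Filter has gain $JK_n$, where

$$\delta_n=h_n^TM_nh_n,\qquad K_n=\frac{M_nh_n}{1+J\delta_n}, \tag{1.4}$$

$$\Sigma_n=M_n-J(1+J\delta_n)K_nK_n^T,\qquad M_{n+1}=F_n\Sigma_nF_n^T+Q_n. \tag{1.5}$$

Note that $K_n=\Sigma_nh_n$. For a given $n$ and $j\le n$, define the smoothing covariances of the reference model,

$$s_j=\operatorname{Var}(h_j^T\theta_j\mid z_1,\dots,z_n),\qquad \gamma_j=\operatorname{Cov}(\theta_n,h_j^T\theta_j\mid z_1,\dots,z_n), \tag{1.6}$$

and put

$$\Omega_n=\Sigma_n+J(1-J)\sum_{j=1}^n s_j\,\gamma_j\gamma_j^T. \tag{1.7}$$

The number $s_j$ is the *leverage* of observation $j$, and $\delta_j\ge s_j$ is its *prediction leverage*. Throughout, $0<\delta\le1/2$ denotes a bound on one or the other, and

$$L=\log\Big(n+\delta^{-1}+\sum_{j=1}^n\operatorname{Var}(h_j^T\theta_j)\Big). \tag{1.8}$$

The main result is that, if all $s_j\le\delta$ and $\delta^{1/5}L\le c$, then for every $a\in\mathbf R^q$

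$$\inf_T\ \sup_{\text{admissible noise}}E\big(a^T(\theta_n-T)\big)^2=a^T\Omega_na+O(\delta^{11/10}L^{1/2})\,a^T\Sigma_na. \tag{1.9}$$

The infimum is over all functions of $z_1,\dots,z_n$. One estimator attains (1.9) for all $a$, and the Bayes risk under $P_0$ has the same expansion. Stability, observability and controllability are not required.

Earlier work falls into three groups.

* **Robust filtering.** Masreliez and Martin [17] proposed limiting the innovations, but their analysis assumes a normal prediction error, a property that the nonlinear update destroys. Ruckdeschel [19] obtains a one-step saddle point for substitutive outliers. Chen, Koehler, Moitra and Yau [7] bound the excess risk under a stronger adversary, without identifying the minimax value.
* **Known noise density.** Goggin [12], Liptser and Muzhikanov [16], and Chigansky, Liptser and Bobrovsky [8] prove first-order optimality of score-transformed filters in a diffusion limit. These results suggest the term $\Sigma_n$ in (1.7). The closest quantitative result is that of Banerjee and Gurvich [3], whose relative gap is of order $\delta^{1/2}$ in the present notation. They treat a scalar autoregression and a known smooth density with four moments, and allow non-normal process noise.
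* **Regression.** Donoho and Montanari [9] find the minimax variance within the family of Huber estimators, for Gaussian designs whose leverage does not vanish.

Section 2 proves (1.9). Section 3 analyzes a recursion of the Masreliez-Martin type without their normality assumption. Section 4 extends both results to an unbounded horizon under further hypotheses on the system.

## 2. Robust Point Estimation

Fix $n$, and collect the standard normal variables that generate $\theta_1,w_1,\dots,w_{n-1}$ into a vector $\vartheta\sim N(0,I)$. Then $h_j^T\theta_j=x_j^T\vartheta$ and $a^T\theta_n=\alpha^T\vartheta$ for certain vectors $x_j$ and $\alpha$. Put

$$S=\Big(I+J\sum_jx_jx_j^T\Big)^{-1},\qquad \|y\|^2=y^TS^{-1}y=|y|^2+J\sum_j(x_j^Ty)^2. \tag{2.1}$$

Since $S$ is the posterior covariance of $\vartheta$ in the reference model,

$$a^T\Sigma_na=\alpha^TS\alpha,\qquad s_j=x_j^TSx_j\le 1/J,\qquad \mu_j:=a^T\gamma_j=x_j^TS\alpha.$$

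The case $\alpha=0$ is trivial, so in the proofs $a$ is scaled to make $\alpha^TS\alpha=1$. Then

$$\sum_j\mu_j^2\le1/J,\qquad |\alpha|^2\le1+\sum_j|x_j|^2\le e^L. \tag{2.2}$$

The posterior Cramér-Rao inequality [21] bounds the error under $P_0$ from below by $\Sigma_n$. The next term is obtained by letting the direction of differentiation depend on the noise, in the spirit of the weighted bounds of [4].

**Theorem 2.1** *Let every $v_j$ have law $P_0$, and let $T$ be any estimator. If $s_j\le\delta$ for all $j\le n$, then*

$$E\big(a^T(\theta_n-T)\big)^2\ge a^T\Omega_na-C\delta^{3/2}a^T\Sigma_na. \tag{2.3}$$

*Without any condition on the leverages, the left side is at least $a^T\Sigma_na+c\sum_js_j\mu_j^2$.*

**Proof** Assume that the risk is finite, and let $p(\vartheta,z)$ be the joint density. The Hessian of $-\log p$ in $\vartheta$ is

$$\mathcal H=S^{-1}+\sum_j\eta(v_j)x_jx_j^T,\qquad \eta=\psi_0'-J,$$

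where $E\eta=0$ and $E\eta^2=J(1-J)$.

Let $Y(\vartheta,z)$ be a smooth vector field, bounded together with its derivatives, and put $Z=-\operatorname{div}_\vartheta(pY)/p$. Integration by parts in $\vartheta$ gives

$$E[(\alpha^T\vartheta-a^TT)Z]=E\,\alpha^TY,\qquad EZ^2=E\,Y^T\mathcal HY+E\operatorname{tr}\big((\nabla_\vartheta Y)^2\big).$$

The risk is therefore at least $2E\,\alpha^TY-EZ^2$. Choose

$$Y=S\alpha-\sum_j\mu_j\chi(v_j)Sx_j,\qquad v_j=z_j-x_j^T\vartheta,$$

where $\chi$ is smooth, even, bounded with bounded derivatives, and has mean zero. Independence and $E\chi'=0$ give $E\,\alpha^TY=1$ and

$$E\|Y\|^2=1+\sum_js_j\mu_j^2E\chi^2,\qquad E\operatorname{tr}\big((\nabla_\vartheta Y)^2\big)=\sum_js_j^2\mu_j^2E\chi'^2,$$

$$E\,\eta(v_j)(x_j^TY)^2=\mu_j^2\big(-2s_jE\eta\chi+s_j^2E\eta\chi^2\big).$$

Hence the risk is at least

$$1+\sum_js_j\mu_j^2\Big\{2E\eta\chi-E\chi^2-s_jE(\eta\chi^2+\chi'^2)\Big\}. \tag{2.4}$$

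Let $\chi$ be $\eta$ mollified at scale $\delta^{1/2}$ and then centered. Then $E(\chi-\eta)^2\le C\delta^{1/2}$ and $E\chi'^2\le C\delta^{-1/2}$. The expression in braces is at least $J(1-J)-C\delta^{1/2}$, and (2.3) follows from (2.2).

For the last assertion, take a small multiple of a fixed $\chi$ with $E\eta\chi>0$, and use $s_j\le1/J$. QED

With $a=h_n$, the last assertion shows that the risk exceeds the Riccati value by a factor of at least $1+cs_n^2$. Thus $\Sigma_n$ can be the leading term of the minimax risk only if the leverage $s_n$ is small.

For the upper bound, assume in the rest of this section that

$$s_j\le\delta\quad(j\le n),\qquad \delta^{1/5}L\le c. \tag{2.5}$$

Put $\tau=\delta^{2/5}$, and let $\psi$ be the convolution of $\psi_0$ with a fixed smooth even probability kernel, scaled to have support in $[-\tau,\tau]$. Then $\psi(v)=\psi_0(v)$ when $\big||v|-k\big|\ge\tau$, and

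$$0\le\psi'\le1,\qquad |\psi''|\le C/\tau,\qquad |\psi'''|\le C/\tau^2.$$

With $\rho'=\psi$, define

$$\hat\vartheta=\arg\min_y\Big\{\tfrac12|y|^2+\sum_{j=1}^n\rho(z_j-x_j^Ty)\Big\}, \tag{2.6}$$

and let $\hat\theta_n$ be the state at time $n$ generated by $\hat\vartheta$. Apart from the mollification, this is the end point of the familiar Huber smoother [1]. The error $e=\vartheta-\hat\vartheta$ is the unique solution of

$$e+\sum_jx_j\psi(v_j+x_j^Te)=\vartheta. \tag{2.7}$$

Three more scales will be used:

$$r=(C_1\delta L)^{1/2},\qquad \beta=\delta/\tau=\delta^{3/5},\qquad \zeta=\beta r. \tag{2.8}$$

The constant $C_1\ge1$ is fixed in the next lemma. The constant in (2.5) is then taken small, in particular so that $r\le\tau\le k/6$. Each of $\beta^2$, $\tau^3$ and $\delta\tau$ is at most $\zeta$.

The following standard facts are used [5]. The variance of a function of independent variables is at most the sum of its expected variances in the separate variables. For a standard normal vector, $\operatorname{Var}f\le E|\nabla f|^2$, and a $b$-Lipschitz $f$ satisfies $P(|f-Ef|>x)\le2e^{-x^2/2b^2}$. Also, for independent centered symmetric $n\times n$ matrices $X_j$ of norm at most $\delta$, with $\sum EX_j^2\le VI$, the norm of $\sum X_j$ exceeds $x$ with probability at most $2n\exp(-x^2/(2V+2\delta x/3))$ [22].

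**Lemma 2.2** *For $C_1$ large enough, the event $\mathcal E$ on which*

$$\max_j|x_j^Te|\le r\qquad\text{and}\qquad I+\sum_j1\{|v_j|\le k/2\}\,x_jx_j^T\ge c_0S^{-1} \tag{2.9}$$

*has probability at least $1-Ce^{-8L}$. Here $c_0=\frac12(1-\varepsilon)P(|\xi|\le k/2)$.*

**Proof** The matrix in (2.9) has expectation at least $2c_0S^{-1}$. After conjugation by $S^{1/2}$, its centered summands have norm at most $\delta$ and total variance at most $(\delta/J)I$, and they act on a space of dimension at most $n$. The second condition therefore fails with probability at most $2ne^{-c/\delta}$.

Let $u_j=[v_j]_{2k}$. The second condition says that $u$ lies in a certain symmetric set $\mathcal G$. The law of $u_j$ is symmetric and dominates a constant multiple of Lebesgue measure on $[-2k,2k]$. By the quantile transformation, $u_j$ may be represented as an odd $C$-Lipschitz function of a standard normal variable.

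Let $e^*$ solve

$$e^*+\sum_jx_j\Psi(x_j^Te^*,u_j)=\vartheta,\qquad \Psi(y,u)=\psi(u+[y]_r)+y-[y]_r.$$

The function $\Psi$ is nondecreasing in $y$ and 1-Lipschitz in $u$, and it equals $u+y$ when $|u|\le k/2$. Let $d$ be the difference of the solutions for inputs $(\vartheta,u)$ and $(\vartheta',u')$, with $u\in\mathcal G$. Subtracting the two equations and multiplying by $d^T$ gives

$$c_0\|d\|^2\le C\|d\|\,\big(|\vartheta-\vartheta'|+|u-u'|\big).$$

Since $|x_j^Td|\le\delta^{1/2}\|d\|$, the variable $x_j^Te^*$ is, on $\{u\in\mathcal G\}$, an odd $C\delta^{1/2}$-Lipschitz function of a standard normal vector. Extend it to the whole space with the same Lipschitz constant, and take the odd part of the extension. This has mean zero, so

$$P\big(u\in\mathcal G,\ \max_j|x_j^Te^*|>r\big)\le2ne^{-cr^2/\delta}.$$

When $\max_j|x_j^Te^*|\le r$, the vector $e^*$ solves (2.7) and so equals $e$. The lemma follows from $n\le e^L$ and $1/\delta\ge r^2/\delta=C_1L$. QED

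The dependence of $e$ on one observation is studied next by leaving that observation out, as in the regression analyses of [11] and [15]. For $|t|\le k$, let $e_j(t)$ solve (2.7) with the $j$th summand replaced by $tx_j$. Put

$$B_j(t)=\Big(I+\sum_{l\ne j}\psi'\big(v_l+x_l^Te_j(t)\big)x_lx_l^T\Big)^{-1},$$

$$y_j(t)=x_j^Te_j(t),\qquad \lambda_j(t)=x_j^TB_j(t)x_j,\qquad m_j(t)=\alpha^TB_j(t)x_j.$$

None of these functions involves $v_j$. Since $e_j'=-B_jx_j$, one has $y_j'=-\lambda_j$ and $(\alpha^Te_j)'=-m_j$.

Let $t_j(v)$ be the unique solution of $t=\psi(v+y_j(t))$, and let $D_j(v)=\psi'(v+y_j(t_j(v)))$. When no argument is shown, $t_j$ and $D_j$ are evaluated at $v_j$. Then $e=e_j(t_j)$. Finally, put

$$B=\Big(I+\sum_jD_jx_jx_j^T\Big)^{-1},\qquad W=B\alpha,\qquad \omega_j=x_j^TW.$$

Implicit differentiation and the rank-one inversion formula give

$$t_j'=\frac{D_j}{1+\lambda_j(t_j)D_j},\qquad \omega_j=\frac{m_j(t_j)}{1+\lambda_j(t_j)D_j}. \tag{2.10}$$

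**Lemma 2.3** *There are events $\mathcal E_j\supset\mathcal E$ and variables $A_j\ge0$, both determined by $\vartheta$ and $(v_l)_{l\ne j}$, such that $\sum_jEA_j^2\le C$ and, on $\mathcal E_j$, for all $|t|\le k$,*

$$|y_j(t)|\le2r,\qquad 0\le\lambda_j(t)\le C\delta,\qquad \lambda_j(t)=\lambda_j(0)+O(\beta\delta), \tag{2.11}$$

$$|m_j(0)|\le CA_j,\quad |m_j'(0)|\le C\beta A_j,\quad m_j(t)=m_j(0)+tm_j'(0)+O(\beta^2A_j). \tag{2.12}$$

**Proof** Let $\mathcal E_j$ be the event that $\max_l|x_l^Te_j(t)|\le2r$ and $B_j(t)\le(2/c_0)S$ for all $|t|\le k$.

On $\mathcal E$, the first inequality holds at $t=t_j$ with $r$ in place of $2r$. As long as it holds with $2r$, (2.9) gives $B_j(t)^{-1}\ge(c_0-\delta)S^{-1}$, and hence $|x_l^Te_j'(t)|\le C\delta$. Since $\delta/r$ is small, continuity shows that $\mathcal E\subset\mathcal E_j$.

Now work on $\mathcal E_j$. For $l,l'\ne j$, set

$$p_l=x_l^TB_jx_j,\qquad g_l=x_l^TB_j\alpha,\qquad \Pi_{ll'}=x_l^TB_jx_{l'},\qquad N_j(t)^2=\sum_{l\neq j}p_l^2g_l^2.$$

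The bound $B_j\le CS$ implies $\Pi\le CI$, $\sum_lp_l^2\le C\delta$ and $|p_l|\le C\delta$. Write $\psi_l''$ and $\psi_l'''$ for the derivatives at $v_l+x_l^Te_j(t)$. Then $B_j'=\sum_l\psi_l''p_lB_jx_lx_l^TB_j$, so that

$$\lambda_j'=\sum_l\psi_l''p_l^3,\qquad m_j'=\sum_l\psi_l''p_l^2g_l,$$

$$m_j''=-\sum_l\psi_l'''p_l^3g_l+3\sum_{l,l'}\psi_l''p_lg_l\,\Pi_{ll'}\,\psi_{l'}''p_{l'}^2.$$

The Cauchy-Schwarz inequality yields

$$|\lambda_j'|\le C\beta\delta,\qquad |m_j'|\le C\beta\delta^{-1/2}N_j,\qquad |m_j''|\le C\beta^2\delta^{-1/2}N_j.$$

This proves (2.11). A function on $[-k,k]$ is bounded by its mean modulus plus its total variation, so (2.12) follows with

$$A_j^2=1_{\mathcal E_j}\int_{-k}^k\big(m_j(t)^2+N_j(t)^2/\delta\big)\,dt.$$

It remains to sum over $j$. On $\mathcal E_j$, the map $t_j(\cdot)$ takes $[-2k,2k]$ onto $[-k,k]$, with $0\le t_j'\le1$. The law of $v_j$ dominates a constant multiple of Lebesgue measure on $[-2k,2k]$. A change of variable therefore gives

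$$\sum_jEA_j^2\le C\,E\sum_j\big(m_j(t_j)^2+N_j(t_j)^2/\delta\big). \tag{2.13}$$

All terms on the right can be expressed through the single matrix $B$. With $\pi_{lj}=x_l^TBx_j$, at $t=t_j$,

$$p_l=(1+\lambda_jD_j)\pi_{lj},\qquad g_l=\omega_l+D_jm_j\pi_{lj}.$$

On $\mathcal E$ one has $B\le CS$. Hence $\sum_l\pi_{lj}^2\le C\delta$ and $\sum_l\omega_l^2\le C$, and (2.10) gives $|m_j(t_j)|\le C|\omega_j|$. Consequently

$$\sum_jN_j(t_j)^2\le C\sum_{j,l}\pi_{lj}^2(\omega_l^2+\omega_j^2)\le C\delta,$$

and the random sum in (2.13) is at most $C$ on $\mathcal E$. Because $B_j\le I$, that sum never exceeds $Ce^{6L}$. Lemma 2.2 completes the proof. QED

**Theorem 2.4** *Under (2.5), for all admissible noise,*

$$E(\theta_n-\hat\theta_n)(\theta_n-\hat\theta_n)^T\le\Omega_n+C\delta^{11/10}L^{1/2}\,\Sigma_n. \tag{2.14}$$

**Proof** Condition on $|v_1|,\dots,|v_n|$. The signs are then independent and symmetric. Since $\alpha^Te$ is odd in $(\vartheta,v)$, its conditional mean is zero. Its gradient in $\vartheta$ is $W$. The variance inequalities quoted above give

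$$E(\alpha^Te)^2\le E|W|^2+\sum_jEU_j^2,\qquad U_j=\frac12\int_{t_j(-v_j)}^{t_j(v_j)}m_j(t)\,dt. \tag{2.15}$$

From $\alpha^TW=|W|^2+\sum_jD_j\omega_j^2$ and (2.1),

$$|W|^2=1-\|W-S\alpha\|^2+\sum_j(J-2D_j)\omega_j^2. \tag{2.16}$$

Realize each $v_j$ as a draw from the normal component, with probability $1-\varepsilon$, or else from the contaminating component. Define

$$\chi_j=1\{v_j\text{ is a normal draw and }|v_j|<k\}-J,\qquad V=-\sum_j\chi_j\mu_jSx_j.$$

Whatever the contamination, the $\chi_j$ are independent, with mean zero and variance $J(1-J)$. Thus $E\|V\|^2=J(1-J)\sum_js_j\mu_j^2\le\delta$. Completing the square around $V$ in (2.16) turns (2.15) into

$$E(\alpha^Te)^2\le a^T\Omega_na-E\|W-S\alpha-V\|^2+\sum_jEX_j, \tag{2.17}$$

where

$$X_j=U_j^2+(J-2D_j)\omega_j^2+2\mu_j\chi_j\omega_j.$$

To bound the last sum, fix $j$ and work on $\mathcal E_j$, dropping the index $j$ where possible. Let $E_j$ denote expectation over the $j$th draw alone. Write $E_j=E^0+E^1$, where $E^0$ integrates against $(1-\varepsilon)N(0,1)$ and $E^1$ against $\varepsilon H$. Abbreviate

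$$m=m_j(0),\qquad \dot m=m_j'(0),\qquad \lambda=\lambda_j(0),\qquad \Gamma=E^1D\in[0,1],$$

and let $\bar t(v)=\frac12(t(v)-t(-v))$.

By (2.11), $|t(v)-\psi(v)|\le2r$, so $t(v)+t(-v)=O(r)$. Lemma 2.3 and (2.10) give

$$U=m\bar t+O(\zeta A),\qquad \omega=m-m\lambda D+\dot mt+O(\beta^2A),\qquad D=t'+\lambda D^2+O(\beta\delta). \tag{2.18}$$

Symmetry gives $E_jt=O(r)$ and $E_j\chi t=O(r)$. Normal integration by parts gives $E^0tt'=\frac12E^0vt^2=O(r)$, whence $E^0Dt=O(r)$. These three estimates make every term containing $\dot m$ below of order $\beta r=\zeta$.

Moreover, $D=1\{|v|<k\}$ unless $\big||v|-k\big|\le3\tau$. Hence $E^0D$ and $E^0D^2$ both equal $J+O(\tau)$, and $E_j\chi D=J(1-J)-J\Gamma+O(\tau)$. Substituting in (2.18), and using $|\bar t|\le k$ and $\omega^2\ge m^2/2-C\beta^2A^2$, one obtains

$$\begin{aligned}
E_jU^2&\le m^2(E^0\bar t^{\,2}+\varepsilon k^2)+C\zeta A^2,\\
E_j\omega^2&\le m^2(1-2\lambda J)+C\zeta A^2,\\
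E^0D\omega^2&\ge m^2(E^0t'-\lambda J)-C\zeta A^2,\\
E^1D\omega^2&\ge\tfrac12\Gamma m^2-C\zeta A^2,\\
E_j\chi\omega&=-m\lambda\big(J(1-J)-J\Gamma\big)+O(\zeta A).
\end{aligned} \tag{2.19}$$

Next, $E^0t'=E^0v\bar t$ and $E^0v\psi_0=J$. By (1.3),

$$E^0\bar t^{\,2}+\varepsilon k^2-2E^0t'+J=E^0\big[(\bar t-\psi_0)^2+2(\bar t-\psi_0)(\psi_0-v)\big]. \tag{2.20}$$

The integrand on the right vanishes for $|v|\ge k+3\tau$. For $|v|\le k-3\tau$, one has $t=v+y_j(t)$ and $\psi_0=v$, so $\bar t-\psi_0=O(\delta)$ and the integrand is $O(\delta^2)$. On the remaining set, of length $O(\tau)$, it is $O(\tau^2)$. Thus (2.20) is $O(\zeta)$.

Combining this with (2.19) gives

$$E_jX_j\le2J(1-J)\lambda m(m-\mu)-\Gamma(m^2-2J\lambda\mu m)+C\zeta(A^2+\mu^2). \tag{2.21}$$

The middle term is at most $\lambda^2\mu^2\le C\zeta\mu^2$. For the first term, use $|\lambda m|\le C\delta A$ and $|m-\mu|\le E_j|\omega-\mu|+C\beta A$. Since $\delta^2/\zeta\le\delta^{9/10}$, it follows that

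$$E_jX_j\le C\zeta(A_j^2+\mu_j^2)+C\delta^{9/10}E_j(\omega_j-\mu_j)^2\qquad\text{on }\mathcal E_j.$$

Always $|X_j|\le Ce^{2L}$, so the complements of the $\mathcal E_j$ contribute $O(\delta^2)$ in all. Finally,

$$J\sum_j(\omega_j-\mu_j)^2\le\|W-S\alpha\|^2\le2\|W-S\alpha-V\|^2+2\|V\|^2.$$

Therefore

$$\sum_jEX_j\le C\zeta+C\delta^{9/10}E\|W-S\alpha-V\|^2.$$

The last term is absorbed by the negative term in (2.17), and (2.14) follows. QED

**Corollary 2.5** *Under (2.5), the minimax risk for estimating $a^T\theta_n$, the maximum risk of $a^T\hat\theta_n$, and the Bayes risk under $P_0$ all equal*

$$a^T\Omega_na+O(\delta^{11/10}L^{1/2})\,a^T\Sigma_na.$$

*The same holds if the $v_j$ are required to be identically distributed.*

**Proof** The minimax risk lies between the other two quantities. Apply Theorems 2.1 and 2.4. QED

The relative remainder is $o(\delta)$ whenever $L=o(\delta^{-1/5})$. For a constant scalar state with a diffuse prior, (1.7) becomes $1/(nJ)+(1-J)/(nJ)^2$. This is the classical second-order variance, since $(1-J)/J$ is the squared statistical curvature [10] of the location family of $P_0$. Formula (1.7) shows how this cost is distributed over the past observations of a dynamic system, and Theorem 2.4 shows that no other admissible noise increases it.

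The estimator (2.6) reprocesses the whole record at each step. The next section shows that the leading term is available at the cost of an ordinary Kalman Filter.

## 3. Stochastic Approximation

Consider the recursion

$$T_n=T_n^-+K_n\psi_0(z_n-h_n^TT_n^-),\qquad T_{n+1}^-=F_nT_n,\qquad T_1^-=0, \tag{3.1}$$

with the gains (1.4). Up to the scaling of the innovation, this is the filter of Masreliez and Martin [17].

Its error is not normal. What can be carried from one step to the next is an entropy inequality in the metric of the Riccati matrix. The method is a discrete relative of that of Bakry and Émery [2], although the clipped update need not be a contraction for each value of the noise.

Let $\delta\le r^2$, with $r$ now a free parameter. Choose an odd $C^1$ function $\kappa$ with $\kappa(y)=y$ for $|y|\le r$, $|\kappa|\le2r$ and $0\le\kappa'\le1$. For the analysis only, replace the measurement update of the error by

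$$e^+=e-K\big[\psi_0(v+\kappa(y))+J(y-\kappa(y))\big],\qquad y=h^Te, \tag{3.2}$$

where the time index is omitted. This agrees with the true update whenever $|y|\le r$. Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 3.1** *There are $r_0>0$ and $C_2$, depending only on ε, with the following property. Suppose that $h^TMh\le\delta\le r^2\le r_0^2$ and that $v$ has an atomless law $P\in\mathbf P_\varepsilon$. Let $f$ be $C^1$ with bounded gradient, and let $|\nabla f|_\Sigma^2\le r^2/\delta$. Define*

$$g(e)=\log E\exp f(e^+),\qquad d\nu=\exp\big(f(e^+)-g(e)\big)\,dP.$$

*Then $g$ is $C^1$ with bounded gradient, $\Lambda:=1+C_2r^2\le2$, and for every $e$,*

$$|\nabla g(e)|_M^2+\frac2\Lambda\,\mathrm{KL}(\nu\,\|\,P)\le E_\nu|\nabla f(e^+)|_\Sigma^2. \tag{3.3}$$

**Proof** The regularity of $g$ follows by dominated convergence, since $P$ has no atoms. Fix $e$ and put

$$U=\psi_0(v+\kappa(y)),\qquad G=\nabla f(e^+),\qquad \phi=K^TG=h^T\Sigma G.$$

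Then $f(e^+)=\ell(U)$ for a function $\ell$ on $[-k,k]$ with $\ell'(U)=-\phi$ and $|\ell'|\le r$. Let $m$ and $d$ be the mean and standard deviation of $\phi$ under $\nu$. Both are at most $r$ in modulus.

Under $\nu$, the law of $U$ dominates a constant multiple of Lebesgue measure on $(-k,k)$. Thus $\int_{-k}^k|\ell'+m|\le Cd$, and

$$\ell(U)=\ell(0)-mU+O(d). \tag{3.4}$$

For $0\le t\le1$, let $\nu_t$ be the probability law proportional to $\exp(t\ell(U))\,dP$. Since $U=\psi_0(v)+O(r)$ and $E\psi_0(v)=0$,

$$d\nu_t/dP=1-tm\psi_0(v)+O(d+r^2). \tag{3.5}$$

The functions $E\psi_0(\xi+b)^2$ and $P(|\xi+b|<k)$ are smooth and even in $b$. By symmetry, $E\psi_0(v)U^2$ and $E[\psi_0(\xi)1\{|\xi+\kappa(y)|<k\}]$ are $O(r)$. On the contaminating component, use $U^2\le k^2$ and $\psi_0'\ge0$. Then (1.3) and (3.5) give

$$E_{\nu_t}U^2\le J+C(d+r^2),\qquad E_\nu\psi_0'(v+\kappa(y))\ge J-C(d+r^2). \tag{3.6}$$

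The identity $\mathrm{KL}(\nu\|P)=\int_0^1t\operatorname{Var}_{\nu_t}\ell(U)\,dt$, together with (3.4) and (3.6), yields

$$2\,\mathrm{KL}(\nu\|P)\le(J+Cr^2)m^2+C|m|d+Cd^2. \tag{3.7}$$

Now put

$$D=\kappa'(y)\psi_0'(v+\kappa(y))+(1-\kappa'(y))J\in[0,1],\qquad \bar G=E_\nu G,\qquad b=E_\nu D\phi.$$

Then $\nabla g=\bar G-bh$ and $|b|\le|m|+d$. By (3.6), $bm\ge(J-Cr^2)m^2-C|m|d$. Writing $\delta_*=h^TMh$, equations (1.4)-(1.5) give

$$\begin{aligned}
|\nabla g|_M^2&=|\bar G|_\Sigma^2+(1+J\delta_*)(Jm^2-2bm)+\delta_*b^2\\
&\le|\bar G|_\Sigma^2-(J-Cr^2)m^2+C|m|d+Cd^2.
\end{aligned} \tag{3.8}$$

Finally, $(\phi-m)^2\le\delta|G-\bar G|_\Sigma^2$, so

$$|\bar G|_\Sigma^2\le E_\nu|G|_\Sigma^2-d^2/\delta. \tag{3.9}$$

By (3.7)-(3.9), the left side of (3.3) minus the right side is at most

$$-\big(J(1-\Lambda^{-1})-Cr^2\big)m^2+C|m|d-(\delta^{-1}-C)d^2.$$

Since $C|m|d\le\frac12C^2r^2m^2+d^2/(2\delta)$, this is nonpositive when $C_2$ is large and $r_0$ is small. QED

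**Theorem 3.2** *Let $\delta_j\le\delta$ for all $j\le n$, let the noise be admissible, and let $\delta\le r^2\le r_0^2$. Outside an event of probability at most $2n\exp(-r^2/4\delta)$, the error $\theta_n-T_n$ equals a symmetric random vector $\tilde e_n$ satisfying*

$$E\exp(a^T\tilde e_n)\le\exp\big(\tfrac12(1+C_2r^2)\,a^T\Sigma_na\big)\qquad\text{whenever }a^T\Sigma_na\le r^2/\delta. \tag{3.10}$$

*If $\delta L\le c$, then also*

$$E(\theta_n-T_n)(\theta_n-T_n)^T\le(1+C\delta L)\,\Sigma_n. \tag{3.11}$$

**Proof** Let $\tilde e_j^-$ and $\tilde e_j$ be the errors before and after observation $j$ when (3.2) is used at every step. They are odd continuous functions of the noises and of $\theta_1$. By a small normal perturbation of $H$ and Fatou's lemma, it suffices to prove the exponential bounds for atomless noise laws.

The time update $e\mapsto F_je+w_j$ has a counterpart of (3.3). Let $g(e)=\log E\exp f(F_je+w_j)$, and let $\nu$ be the correspondingly tilted law of $w_j$. Then $\nabla g=F_j^TE_\nu\nabla f$. The Gaussian logarithmic Sobolev inequality [5] states that $2\,\mathrm{KL}(\nu\|N(0,Q_j))\le E_\nu|\nabla f|_{Q_j}^2$. With Jensen's inequality,

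$$|\nabla g|_{\Sigma_j}^2+2\,\mathrm{KL}(\nu\|N(0,Q_j))\le E_\nu|\nabla f|_{M_{j+1}}^2. \tag{3.12}$$

The initial draw $\tilde e_1^-\sim N(0,M_1)$ is the special case $F=0$, $Q=M_1$.

Start from $f(e)=a^Te$ at time $n$ and apply (3.3) and (3.12) backward in time. These inequalities preserve the gradient bound required by Lemma 3.1. The successive laws $\nu$ are the transition laws of the path measure tilted by $\exp(a^T\tilde e_n)$. Take expectations under that measure and add. The gradient terms telescope, so by the chain rule its relative entropy is at most $\frac12\Lambda a^T\Sigma_na$.

Apply this to $ta$ for $0<t\le1$, and put $\Theta(t)=\log E\exp(ta^T\tilde e_n)$. The entropy bound reads

$$t\Theta'(t)-\Theta(t)\le\tfrac12\Lambda t^2a^T\Sigma_na.$$

Since $\Theta'(0)=0$ by symmetry, integrating $(\Theta(t)/t)'$ gives (3.10). This last step is Herbst's argument [5].

The same proof applies to $\tilde e_j^-$, with $M_j$ in place of $\Sigma_n$. Taking $a=\pm rh_j/(\Lambda\delta)$ in Markov's inequality gives

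$$P(|h_j^T\tilde e_j^-|>r)\le2\exp(-r^2/4\delta).$$

If none of these $n$ events occurs, the modified and true errors agree up to time $n$.

For (3.11), take $r^2=36\delta L$. Letting $a\to0$ in (3.10) gives $E\tilde e_n\tilde e_n^T\le\Lambda\Sigma_n$. Write $F_{n,j}=F_{n-1}\cdots F_j$. Since $F_{n,j}\Sigma_jF_{n,j}^T\le\operatorname{Cov}\theta_n$,

$$|a^TT_n|\le k\sum_j|a^TF_{n,j}\Sigma_jh_j|\le kn\,(\operatorname{Var}a^T\theta_n)^{1/2}.$$

By (2.2), $\operatorname{Var}a^T\theta_n\le e^La^T\Sigma_na$. The Cauchy-Schwarz inequality then bounds the contribution of the exceptional event by

$$Ce^{3L}(2e^{-8L})^{1/2}\,a^T\Sigma_na\le C\delta\,a^T\Sigma_na.$$

QED

Together with Theorem 2.1, this shows that (3.1) is minimax among all filters to within the factor $1+C\delta L$. Inequality (3.10) also supplies error bars that are valid for all admissible noise.

For this recursion, the condition $\delta L\le c$ is sharp up to the constant. Take $q=1$, $h_n=1$, $Q_n=0$, $F_n=F=(1+J\delta)^{1/2}$ and $M_1=\delta$, so that $M_n=\delta$ for all $n$. Put $b=FKk/(F-1)$, which is at most $C$. The prediction errors satisfy $e_{n+1}-b\ge F(e_n-b)$, and $e_1\ge b+1$ has probability at least $e^{-C/\delta}$. Since $e^L\le C\delta^{-1}F^{2n}$, the mean square error is at least $c\,e^{L-C/\delta}\Sigma_n$.

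Thus a filter with bounded corrections can lose the state permanently. The next section provides a means of recovery.

## 4. Estimation over an Unbounded Horizon

Suppose that there are a number $A\ge1$ and a positive integer $t$ such that, for all $n\ge m\ge1$,

$$|h_n|\le A,\qquad Q_n\le AI,\qquad M_1\le AI,\qquad \|F_{n,m}\|_{\rm op}\le A(1+n-m)^A, \tag{4.1}$$

$$\sum_{i=n}^{n+t-1}F_{i,n}^Th_ih_i^TF_{i,n}\ge A^{-1}I,\qquad \sum_{i=n}^{n+t-1}F_{n+t,i+1}Q_iF_{n+t,i+1}^T\ge\delta^AI. \tag{4.2}$$

These are boundedness, observability and controllability hypotheses of the kind used in [18], with polynomial growth allowed. In this section, constants may depend on ε, $A$, $t$ and $q$.

The first step is a crude estimator that always recovers. Its adjustable step size follows the zooming idea of quantized control [6].

**Lemma 4.1** *Under (4.1)-(4.2), there is a recursive estimator $\bar T_n$, based on $z_1,\dots,z_{n-1}$, such that $E|\theta_n-\bar T_n|^4\le C$ for all $n$ and all admissible noise.*

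**Proof** Divide time into epochs, each made of $\ell$ blocks of length $t$. From each block, estimate the state at its start by least squares, ignoring process noise, and propagate the estimate to the start of the next epoch. Let $Z$ be the coordinatewise median of these $\ell$ estimates.

The error of each estimate has two parts. The parts due to observation noise are independent and symmetric, and each has norm at most $C\ell^A$ with probability at least $(1-\varepsilon)^t/2$. The parts due to process noise are normal, with variances bounded by a polynomial in $\ell$. Hoeffding's inequality and the normal tail bound give a number $R\le C\ell^C$ such that $Z$ is within $R$ of the state, except with probability $Ce^{-c\ell}$. Call the epoch *bad* in the exceptional case. This event depends only on the noises of the epoch. Enlarge $R$ so that it exceeds 1 and the norm of every one-epoch transition matrix, and put $G=20R^2$.

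The estimator keeps a radius $\rho$, initially $2R$, and an estimate, initially 0. Within an epoch, the estimate is propagated by the $F_n$. At the end of the epoch, if $Z$ is within $\rho$ of the estimate, the estimate becomes $Z$ and the radius becomes $\max(\rho/2,2R)$. Otherwise the estimate moves a distance $\rho$ toward $Z$ and the radius becomes $G\rho$.

Let $d$ be the error at the start of an epoch, and put $U=\rho+G^2|d|^2/\rho$, so that $U\ge|d|$. Primes denote values one epoch later. The error $d^-$ just before the correction satisfies $|d^-|^2\le2R^2|d|^2+2|w|^2$, where $w$ is the accumulated process noise. There are three cases.

* The epoch is good and $Z$ is accepted. Then $|d'|\le R$, so $U'\le U/2+2R+G^2R$.
* The epoch is good and the step is limited. Then $|d^-|\ge\rho/2\ge R$, and so $|d'|\le|d^-|$. Hence $U'\le5G|d^-|^2/\rho\le U/2+10G|w|^2$.
* The epoch is bad. Then $|d'|\le|d^-|+\rho$ and $\rho/2\le\rho'\le G\rho$, so $U'\le5G^2U+8G^2|w|^2$.

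Fix $\ell$ so large that $5G^2P(\text{bad})^{1/4}\le1/4$. Since badness is independent of $U$,

$$(EU'^4)^{1/4}\le\tfrac34(EU^4)^{1/4}+C.$$

This bounds the error at the epoch boundaries, and (4.1) bounds it in between. QED

**Theorem 4.2** *Assume (4.1)-(4.2), and let $\delta_n\le\delta\le c$ for all $n$. There is a randomized filter $\hat T_n$, storing at most $\delta^{-C}$ past observations, such that for every $n$ and all admissible noise,*

$$E(\theta_n-\hat T_n)(\theta_n-\hat T_n)^T\le\Omega_n+C\delta^{11/10}\log^{1/2}(1/\delta)\,\Sigma_n. \tag{4.3}$$

*Consequently (1.9) holds for every $n$, with $\log(1/\delta)$ in place of $L$, and $P_0$ is least favorable to that accuracy.*

*There is also a randomized filter, made of $\bar T_n$ and two recursions of the form (3.1), whose error matrix is at most $(1+C\delta\log(1/\delta))\Sigma_n$ for every $n$.*

**Proof** The earlier estimators are restarted periodically from $\bar T_n$. Artificial noise keeps the leverage small while the initial error is being forgotten.

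*Forgetting.* Let $\Phi_{n,m}$ be the transition matrix of the closed loop $F_i(I-JK_ih_i^T)$. With $a_i=\Phi_{n,i}^Ta$, the error recursion of the reference filter gives

$$a^T(M_n-\Phi_{n,m}M_m\Phi_{n,m}^T)a=\sum_{i=m}^{n-1}\Big(|a_{i+1}|_{Q_i}^2+J(K_i^TF_i^Ta_{i+1})^2\Big). \tag{4.4}$$

Also $a_i=F_i^Ta_{i+1}-Jh_i(K_i^TF_i^Ta_{i+1})$. For $n=m+t$, it follows that $|a_i-F_{n,i}^Ta|^2$ is at most a constant times (4.4). By controllability, (4.4) is therefore at least $c\delta^A|a|^2$.

Comparison with least squares on the last $t$ observations gives $M_n\le CI$. Thus

$$\Phi_{m+t,m}M_m\Phi_{m+t,m}^T\le(1-c\delta^A)M_{m+t}.$$

Put $N=\lceil\delta^{-A-1}\rceil$, and note that $\Sigma_n\ge M_n/(1+J\delta)$. Then

$$\Sigma_n\ge c\delta^AI\quad(n>t),\qquad \Phi_{n,m}M_m\Phi_{n,m}^T\le\delta^3M_n\quad(n-m\ge N). \tag{4.5}$$

*A run started at time $m>t$.* Let $b$ be the least integer with $2^b\ge\delta^{-13A-24}$. Draw an independent $\xi_0\sim N(0,2^bM_m)$. Subtract the known trajectory $F_{n,m}(\bar T_m+\xi_0)$ from the state, and its contribution from the observations.

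The new state at time $m$ is independent of $(w_n,v_n)_{n\ge m}$. By Lemma 4.1 and (4.5), its total variation distance from $N(0,2^bM_m)$ is at most

$$2^{-b/2}E|M_m^{-1/2}(\theta_m-\bar T_m)|\le C\delta^{6A+12}.$$

It can therefore be coupled with an exactly normal initial state, also independent of those noises, so that the two differ with at most this probability.

Let $V_n=2^{b-i}$ on the phase $m+iN\le n<m+(i+1)N$, for $0\le i\le b$, and let $V_n=1$ afterward. Add independent $N(0,V_n-1)$ noise to observation $n$, and divide by $V_n^{1/2}$. The resulting noise is admissible. With the normal initial state, this is an auxiliary model of the form (1.1), whose quantities are marked by a star.

Monotonicity of the Riccati recursion gives $M_n^*\ge M_n$. Suppose that $M_l^*\le4VM_l$ at the start $l$ of a phase on which $V_n=V$, as is true for the first phase. The original gains are suboptimal in the auxiliary model, so throughout the phase and at its end,

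$$M_n^*\le\Phi_{n,l}M_l^*\Phi_{n,l}^T+V(M_n-\Phi_{n,l}M_l\Phi_{n,l}^T)\le V(M_n+3\Phi_{n,l}M_l\Phi_{n,l}^T).$$

This is at most $4VM_n$ within the phase, and at most $(1+3\delta^3)VM_n$ at its end. By induction, all auxiliary prediction leverages are at most $4\delta$, and

$$M_{m'}\le M_{m'}^*\le(1+\delta^2)M_{m'},\qquad m'=m+(b+1)N. \tag{4.6}$$

*Comparison of the second-order terms.* Let $n\ge m'+N$ and $a^T\Sigma_na=1$. Let $\mathcal C$ and $\mathcal C^*$ be the two reference posterior covariances of $(\theta_{m'},\dots,\theta_n)$. Schur complements are monotone and homogeneous, so (4.6) gives $\mathcal C\le\mathcal C^*\le(1+\delta^2)\mathcal C$.

Hence $\Sigma_n^*\le(1+\delta^2)\Sigma_n$, and $s_j^*\le(1+\delta^2)s_j$ for $j\ge m'$. The posterior covariance of the vector of signals $h_j^T\theta_j$ is at most $I/J$. The Cauchy-Schwarz inequality for the form $\mathcal C^*-\mathcal C$ therefore gives

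$$\sum_{j\ge m'}(\mu_j^*-\mu_j)^2\le\delta^4/J.$$

The sum $J\sum_{j<m'}\mu_j^{*2}$ is the part of the auxiliary reference error variance caused by observation noises before $m'$. The proof of (4.5) applies to the auxiliary model after $m'$, so this sum is at most $C\delta^3$. Altogether,

$$\Omega_n^*\le\Omega_n+C\delta^2\Sigma_n. \tag{4.7}$$

*The filter.* Put $N_1=(b+2)N$. Start a run at each $m=N_1,2N_1,\dots$, and use it for $m+N_1\le n<m+2N_1$. In each run, compute (2.6) for the auxiliary model and add back the subtracted trajectory. For $n<2N_1$, use (2.6) in the original model. By (4.1), each of these models has $L\le C\log(1/\delta)$. Theorem 2.4 and (4.7) give the bound (4.3) for the error $e_n^*$ of the exactly normal auxiliary model.

For $n\ge2N_1$, let $\hat T_n$ be the run's estimate if that lies within $R_1=\delta^{-A-2}$ of $\bar T_n$, and let $\hat T_n=\bar T_n$ otherwise. Its error equals $e_n^*$ except in two cases.

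* The coupling succeeds but the run's estimate is rejected. This has probability at most $C/R_1^2$, because $e_n^*$ and $\theta_n-\bar T_n$ have bounded second moments. By Lemma 4.1, it contributes at most $C/R_1$ to the mean squared norm of the error.
* The coupling fails. The error is at most $R_1+|\theta_n-\bar T_n|$, so this contributes at most $CR_1^2\delta^{3A+6}$.

Both contributions are at most $C\delta^{A+2}$, and $\delta^{A+2}I\le C\delta^2\Sigma_n$ by (4.5). This proves (4.3). Theorem 2.1, which has no restriction on $n$, supplies the matching lower bound. Averaging over the artificial noise gives a nonrandomized filter with no larger risk.

For the last assertion, use (3.1) and Theorem 3.2 in each run. At most two runs are active at any time. QED

For the simplest system with process noise, the minimax risk can now be written out.

**Corollary 4.3** *Let $\theta_{n+1}=\theta_n+w_n$ and $z_n=\theta_n+v_n$, with $w_n\sim N(0,\sigma^2)$ and with $M_1$ the positive fixed point of (1.5). As $\sigma\to0$, the upper and lower limits in $n$ of the minimax mean square error both equal*

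$$\frac{\sigma}{\sqrt J}+\frac{3-7J}{8J}\,\sigma^2+O\big(\sigma^{21/10}\log^{1/2}(1/\sigma)\big). \tag{4.8}$$

**Proof** The fixed point satisfies $JM^2=\sigma^2(1+JM)$. Thus $\delta=M$ is of order $\sigma$, and

$$\Sigma=M-\sigma^2=\sigma/\sqrt J-\sigma^2/2+O(\sigma^3).$$

Conditions (4.1)-(4.2) hold with $t=1$ and $A=3$. With $\lambda=\Sigma/M=1-J\Sigma$, the smoothing recursions are $\gamma_j=\lambda\gamma_{j+1}$ and $s_j=\Sigma+\lambda^2(s_{j+1}-M)$. Their solutions are

$$\gamma_{n-i}=\lambda^i\Sigma,\qquad s_{n-i}=\Sigma\,\frac{1+\lambda^{2i+1}}{1+\lambda}.$$

Therefore

$$\lim_{n\to\infty}\sum_js_j\gamma_j^2=\frac{\Sigma^3}{1+\lambda}\Big(\frac1{1-\lambda^2}+\frac\lambda{1-\lambda^4}\Big)=\frac{3\Sigma^2}{8J}+O(\sigma^3).$$

Substitute in (1.7) and apply Theorem 4.2. QED

## 5. Conclusion

Under independent symmetric contamination of any fixed fraction, and at small leverage, Huber's saddle point persists in the presence of process noise through the second order. The minimax risk is given by (1.7), which requires only the covariances of a Kalman Filter and its smoother. When the prediction leverages are small, clipping the innovations attains the leading term. These results are free of the dimension for horizons and signal energies up to the exponential of a power of $1/\delta$. Under (4.1)-(4.2), they hold for all time after periodic restarting.

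The problem of [18] is thus solved to second order in the leverage. The exact least favorable distribution at a fixed leverage is not determined here, and Theorem 2.1 shows that the Riccati value is then unattainable. It also remains to decide whether a recursion with as few state variables as the Kalman Filter can attain the second term, and to treat asymmetric outliers and outliers that occur in patches.
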